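\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Aloc}{\ensuremath{\mathcal A_{\mathsf{loc}}}}
\newcommand{\hp}{\hat p}

\title{A Local Algorithm for Finding Hamiltonian Cycles in Random Graphs of at Least Polylogarithmic Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a random graph $G(n,p)$ must a node inspect to find its own two edges on a Hamiltonian cycle common to all nodes? We study this question for nodes that probe sorted adjacency lists, share a random string, and do not otherwise communicate. For every $\varepsilon>0$ there is a $C$ such that, for $p\ge(\log n)^C/n$, our algorithm \Aloc{} succeeds with probability $1-n^{-2}$ using $p^{-1/2-\varepsilon}(\log n)^C$ probes per node. Each node explores only a connected region around itself. The exponent $1/2$ is optimal: for $1/n\le p\le(\log n)^{-3}$, every algorithm with error probability at most $1/n$ needs $\Omega(p^{-1/2})$ probes, even for a $2$-factor. We also show that for $np\ge\log n$ message-passing algorithms need more than $\log n/(2\log np)-3$ rounds.
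\end{abstract}

\section{Introduction}

A random graph $G(n,p)$ is Hamiltonian with probability tending to $1$ once $p\ge p_{crit}=(\log n+\log\log n+\omega(1))/n$ \cite{KS}. In a network, such a cycle provides a shortest possible virtual ring, and each node needs to know only its predecessor and successor on it. This has motivated several distributed algorithms \cite{LLP,CFPP,Turau,GL}. They run for more rounds than the diameter, so the output of a node may depend on the whole network. Turau \cite{Turau} describes the decision problem as non-local, in the sense that the whole graph has to be taken into account.

This paper asks whether the same is true of constructing a Hamiltonian cycle in a random graph. Each node explores the graph by itself and then names two neighbors. The $n$ answers must form a single cycle, although no node may be able to see more than a small part of it. We show that this is possible, and we determine the exponent of the number of probes needed. The model is defined in Section~\ref{sec:model}.

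\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is a constant $C$ such that the following holds for large $n$ and $p\ge(\log n)^C/n$. With probability at least $1-n^{-2}$, the connected local algorithm \Aloc{} gives every node of $G(n,p)$ its predecessor and successor on the same Hamiltonian cycle. Each node makes at most $p^{-1/2-\varepsilon}(\log n)^C$ probes.
\end{theorem}

Thus, within a polylogarithmic factor of $p_{crit}$, a node needs to see only about $n^{1/2+\varepsilon}$ nodes. At the density $p\approx n^{-1/2}$ treated in \cite{Turau}, it reads about $n^{1/4+\varepsilon}$ edges, far fewer than its own degree. The matching lower bound holds already for a $2$-factor, i.e., a spanning union of disjoint cycles.

\begin{theorem}\label{thm:lower}
Let $n$ be large and $1/n\le p\le(\log n)^{-3}$. Consider any local algorithm on $G(n,p)$, connected or not, with at most $q$ probes per node.
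\begin{enumerate}
\item[(a)] If $q\le p^{-1/2}/600$, it fails to output a $2$-factor with probability at least $n^{-1/2-o(1)}$.
\item[(b)] If it outputs a $2$-factor with probability at least $9/10$, then $q=\Omega(p^{-1/4})$.
\end{enumerate}
\end{theorem}

For example, let $np=n^{\alpha}$ with $0<\alpha<1$ fixed, and allow error probability $1/n$. Then the probe complexity of finding a Hamiltonian cycle is $n^{(1-\alpha)/2+o(1)}$.

A node may see little of the graph, but it has to see far. A short variant of the argument for Theorem~\ref{thm:lower} gives the following.

\begin{theorem}\label{thm:rounds}
Let $np\ge\log n$. A synchronous message-passing algorithm that runs for at most $\frac{\log n}{2\log np}-3$ rounds outputs a $2$-factor of $G(n,p)$ with probability $o(1)$, even with unbounded messages and shared randomness.
\end{theorem}

For $p\ge p_{crit}$ the diameter is $O(\log n/\log np)$ with probability tending to $1$ \cite{CL}. So for unbounded messages and $p_{crit}\le p\le n^{-7/8}$, this bound is tight up to a constant factor.

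\subsection{Related Work}

Levy et al.\ \cite{LLP} and Chatterjee et al.\ \cite{CFPP} gave the first distributed algorithms for Hamiltonian cycles in $G(n,p)$. With messages of size $O(\log n)$, Turau \cite{Turau} achieved $O(\log n)$ rounds for $p\ge(\log n)^{3/2}/\sqrt n$. Ghaffari and Li \cite{GL} achieved $2^{O(\sqrt{\log n})}$ rounds when $np$ is a large multiple of $\log n$. Sequentially, the entire cycle can be found in time $O(n)$ in that range \cite{NSS}. Running a sequential algorithm on blocks of $\tilde O(1/p)$ nodes leads to $\tilde O(1/p)$ probes per node, which is nearly linear for sparse graphs. We know of no better earlier bound.

Local computation algorithms were introduced in \cite{RTVX,ARVX}. Connected exploration is the subject of the volume model of Rosenbaum and Suomela \cite{RS}. Biswas et al.\ \cite{BCPR} began the study of local computation on random graphs and constructed spanners. Peng and Wang \cite{PW} constructed spanning trees, with $\tilde O(p^{-1/2})$ probes in the general graph model when $np=n^{\alpha}$. Our pre-processing uses centers as in \cite{BCPR} and a shortest-path search related to that of \cite{PW}. It elects a root by following random maps, as in Pollard's rho method \cite{Pollard}.

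The cycle is built by the absorbing method of R\"odl, Ruci\'nski and Szemer\'edi \cite{RRS}. The ladder-shaped absorber is known, see K\"uhn and Osthus \cite{KO} and Montgomery \cite{Mont}. We also use Ghaffari's local algorithm for maximal independent sets \cite{Gha}. The new part is an arrangement of the absorbing method in which the costs of successive searches add instead of multiplying.

Lower bounds based on the difficulty of finding a cycle go back to Goldreich and Ron \cite{GR}. Levi et al.\ \cite{LRR} used graphs with a hidden small cut to obtain a worst-case $\Omega(\sqrt n)$ bound for sparse spanning subgraphs. Such graphs have negligible probability in $G(n,p)$, so an algorithm is free to fail on them. We show that its failure on them is locally visible, and that it therefore carries over to $G(n,p)$.

\section{Computational Model and Assumptions}\label{sec:model}

The node set of $G=G(n,p)$ is $\{1,\dots,n\}$. A \emph{probe} $(v,x)$ returns the smallest neighbor of $v$ that is at least $x$, or reports that there is none. This is one binary search in a sorted adjacency list. For $np=n^{o(1)}$, probes are equivalent, up to a factor $n^{o(1)}$, to reading whole adjacency lists.

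In a \emph{local algorithm} every node knows $n$, $p$ and its own identifier, and can read a shared random string. The string supplies an independent uniform number for every random choice that might be needed. A node makes adaptive probes and outputs two nodes. Nothing is passed from one execution to another, and only probes are counted. The algorithm is \emph{connected} if in every probe $(v,x)$ the node $v$ is the executing node or the answer to an earlier probe.

Probabilities refer to both the graph and the string. Logarithms are natural, $L=\lceil\log n\rceil$, and $n$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Our estimates are uniform, and we take union bounds over polynomially many such events without comment.

\section{Informal Description of Algorithm \Aloc}

Suppose for now that $np$ is polylogarithmic. The basic operation joins prescribed pairs of nodes by short disjoint paths, called links. The two ends can find a link with about $\sqrt n$ probes by searching from both sides. An inner node $w$ of the link has a harder task, since it does not know which pair it serves. Among the candidates it meets are about $\sqrt n$ possible ends. If computing the partner of each one costs another $\sqrt n$ probes, nothing is gained.

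We therefore define a sparse relation, \emph{nearness}, that is cheap to evaluate, and we only ever link near pairs. One search from $w$ then lists all links through $w$ with near ends. There are only $n^{O(\varepsilon)}$ of them, and only for these does $w$ ask whether their ends really are to be joined.

The pre-processing orders the nodes so that consecutive nodes are near. Phases 1 and 2 build an absorber for each node $v$ of a small reservoir. This is a path that can be traversed with or without $v$. It consists of a cycle through $v$ and of rungs between nodes of that cycle. The ends of a rung are not near, so the rung is routed alongside the cycle, through \emph{shadows} of its nodes.

The unused nodes must then be covered by few paths whose ends are known to be near. Phase 3 does this by packing them almost perfectly into links. Phase 4 closes all remaining gaps through the reservoir, and the absorbers take up what is left of it.

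\section{Formal Description}

We describe the cycle globally. Section~\ref{sec:analysis} shows that the construction succeeds and how a node evaluates its part of it.

Fix a multiple $a\ge60$ of $3$ and put
\[ d=L^a,\qquad K=L^{15},\qquad \eta=\frac{19}{a-18},\qquad \Lambda=d\,(2d/p)^{\eta}. \]
Assume $np\ge3d$. Cut $\{1,\dots,n\}$ into $\lfloor np/d\rfloor$ intervals of nearly equal size, called \emph{blocks}, and order them cyclically. The size $N$ of a block satisfies $d/2\le Np\le2d$. We construct a Hamiltonian path in each block.

Let $\hp=1-(1-p)^{1/6}$, so $p/6\le\hp\le p$. Write $G=G_0\cup\dots\cup G_5$ with independent copies $G_i$ of $G(n,\hp)$. To do so, the shared string gives each edge of $G$ a nonempty set of indices with the appropriate conditional distribution. Phase $i$ uses $G_i$, and the pre-processing uses $G_0$ and $G_5$.

\subsection{Pre-processing}

\paragraph{Root and entry.}
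The first $m=\lceil N/d^{2/3}\rceil$ nodes of the block form the set $X$ of \emph{centers}. Split $G_5[X]$ in the manner above into $L^2$ independent random digraphs, each with arc probability $1-(1-\hp)^{1/(2L^2)}$, and add loops with the same probability. Let $f_i(x)$ be a uniformly chosen out-neighbor of $x$ in the $i$-th digraph. A cycle of the map $f_i$ is \emph{long} if it has at least $\sqrt m/2$ nodes.

The \emph{root} $\rho$ is the smallest center on a long cycle of any $f_i$. The \emph{entry} $\sigma$ is the smallest non-center of the block that is $G_0$-adjacent to the root of the preceding block. Our path will run from $\sigma$ to $\rho$.

\paragraph{Clusters and rows.}
Each non-center joins the \emph{cluster} of a uniformly chosen $G_0$-neighbor in $X$, and each center belongs to its own cluster. Then $\sigma$ is moved to the cluster of $\rho$. Two nodes of the block are \emph{near} if their clusters are equal or joined by an edge of $G_0\cup G_1$. Leaving out $\sigma$ and $\rho$, sort each cluster and cut it, by a fixed rule, into \emph{rows} of $K$ or $K+1$ nodes. Let $\nu$ be the number of rows in the block.

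\paragraph{Order of the rows.}
The parent of a center $x\ne\rho$ is its smallest neighbor in $G_0[X]$ that is closer to $\rho$ in this graph. Traverse the resulting tree depth first, taking children in increasing order. At each visit to a center, list the next row of its cluster. At the last visit, list all its remaining rows. Nodes in consecutive rows are then near, and the first and last rows belong to the cluster of $\rho$.

\subsection{Links and Roles}

Let $\ell=2k+3$ be the smallest odd integer $\ell\ge5$ with $(d/L^{18})^{\ell-1}\ge N$. Note that $\ell=o(L)$.

A \emph{track} is a sequence of $\ell-1$ disjoint node sets, its \emph{layers}. Let $x,y$ lie outside the track, possibly with $x=y$. In Phase $i$, a \emph{link} with source $x$ and target $y$ is a walk $x,w_1,\dots,w_{\ell-1},y$ in $G_i$ with $w_j$ in layer $j$. A family of ordered pairs is \emph{proper} if its sources are distinct and its targets are distinct.

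A \emph{reservoir of capacity $c$} consists of $L^2$ disjoint tracks, each layer of which has $L^2c$ nodes in every row. It takes at most $L^5c$ nodes per row. It serves a proper family of at most $c\nu$ pairs, called \emph{requests}, by the following procedure \textsc{Link}.
\begin{enumerate}
\item On each track, each request chooses one of its links, uniformly and independently.
\item A choice is \emph{clean} if it shares no inner node with the choice of another request.
\item Each request takes its first clean choice.
\end{enumerate}

The role of a node is determined by its position in its row. Every row contains:
\begin{itemize}
\item one \emph{anchor}, in the first position;
\item its share of reservoirs $R_4,R_1,R_2$ of capacities $L,L^6,L^8$, where $r\le L^6$ denotes the number of nodes of $R_4$ per row;
\item $k+1$ \emph{shadows} $w^0,\dots,w^k$ for each of its nodes $w\in R_1$;
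\item $r+t$ \emph{posts}, some \emph{fillers}, and at most $\ell$ \emph{spare} nodes.
\end{itemize}
It remains to fix $t$ and the fillers. The \emph{bulk track} $B_1,\dots,B_{\ell-1}$ has in $B_j$ the $j$-th layers of all tracks of $R_1$ and $R_2$. In addition, $B_1$ contains all shadows. Phases 1 and 2 will build $r\nu$ disjoint structures of the same shape, each using the same number of these nodes of $B_j$. Hence they use exactly $e_j\nu$ nodes of $B_j$, for an integer $e_j$ known in advance, and $\sum_je_j\le2L^{13}$. Put
\[ t=\Bigl\lfloor\bigl(K-1-2r-\textstyle\sum_je_j\bigr)/\ell\Bigr\rfloor\ge L^{14}. \]
Add fillers to $B_j$ until it has exactly $t+e_j$ nodes in each row. This is possible because it had at most $2L^{13}$ before. Now $1+2r+\ell t+\sum_je_j$ positions of each row are assigned, and the remaining ones, at most $\ell$, are spare.

Order all posts by row and position. Let $g^+$ be the post after $g$. For the last post, let $g^+$ be the anchor of the first row. The pairs $(g,g^+)$ are called \emph{gaps}, and they are near pairs. The first $r$ gaps starting in a row are assigned to its $r$ nodes of $R_4$. The other $t$ are \emph{bulk gaps}.

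\subsection{Phase 1}

Apply \textsc{Link} with reservoir $R_1$ to the $r\nu\le L^6\nu$ requests $(v,v)$, $v\in R_4$. This gives disjoint cycles of length $2k+3$, which we write as
\[ C_v=v\,x_0\,x_1\cdots x_k\,z\,y_k\cdots y_1\,v. \]

\subsection{Phase 2}

Let $(g,g^+)$ be the gap of $v$. Both of its posts lie in the row of $v$. Request every consecutive pair in each of the sequences
\begin{align*}
&g,\ x_0;\\
&x_i,\ x_{i+1}^i,\dots,x_k^i,\ z^i,\ y_k^i,\dots,y_{i+1}^i,\ y_i\qquad(1\le i\le k);\\
&z,\ y_k^0,\dots,y_1^0,\ g^+.
\end{align*}
For each requested pair, an edge of $C_v$ has one end in the row of the source and the other in the row of the target. So all these pairs are near. Over all $v$ they form a proper family of at most $\ell^2r\nu\le L^8\nu$ requests. Apply \textsc{Link} with reservoir $R_2$.

Concatenating links gives a path from $g$ to $x_0$, a \emph{rung} $P_i$ between $x_i$ and $y_i$ for each $1\le i\le k$, and a path from $z$ to $g^+$. The two paths
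\[ x_0\,x_1\,P_1\,y_1\,y_2\,P_2\,x_2\,x_3\cdots z
\qquad\text{and}\qquad
x_0\,v\,y_1\,P_1\,x_1\,x_2\,P_2\,y_2\,y_3\cdots z \]
cross the rungs in alternating directions. Both can end in $z$, which is adjacent to $x_k$ and $y_k$. We obtain two paths from $g$ to $g^+$ whose node sets differ exactly in $v$. They form the \emph{absorber} of $v$.

\subsection{Phase 3}

A \emph{candidate} is a link on the bulk track that joins a bulk gap and whose inner nodes were not used in Phases 1 and 2. Two candidates \emph{conflict} if they join the same gap or share an inner node. Select a maximal conflict-free set of candidates with the algorithm of Lemma~\ref{lem:mis}.

\subsection{Phase 4}

Let $Z$ consist of the anchors, the spare nodes and the still unused nodes of the bulk track, ordered by row and position. The \emph{skeleton} is the sequence consisting of $\sigma$, the posts, $Z$, and $\rho$. Consecutive skeleton nodes are near, because every row contains posts and an anchor. Apply \textsc{Link} with reservoir $R_4$ to all consecutive skeleton pairs not joined in Phases 2 and 3.

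The output path follows the skeleton. In the absorber of $v$ it omits $v$ if $v$ lies on a link of Phase 4, and includes $v$ otherwise.

\section{Analysis of Algorithm \Aloc}\label{sec:analysis}

Call a computation \emph{cheap} if it takes $\Lambda^{O(1)}$ probes, and \emph{affordable} if it takes $p^{-1/2}\Lambda^{O(1)}$ probes. All exponents written $O(1)$ are absolute constants, independent of $a$. Note that $\Lambda^{O(1)}$ affordable computations together are affordable.

We have $d^{1/3}/2\le mp\le3d^{1/3}$. By the Chernoff bound, w.o.p.\ every node has, in every block, at most $3d$ neighbors, between $1$ and $4d^{1/3}$ $G_0$-neighbors among the centers, and a $G_0$-neighbor among the non-centers. So reading the neighbors of a node within a block is cheap. Likewise, w.o.p.\ all $f_i$ are defined, and conditioned on this they are independent uniform maps $X\to X$.

Links are counted with the following \emph{auxiliary graph}. Take a track $W_1,\dots,W_{\ell-1}$ and a proper family $W_0$ of pairs outside it, both independent of $G_i$. Keep the $G_i$-edges between consecutive layers. Join $(x,y)\in W_0$ to the $G_i$-neighbors of $x$ in $W_1$ and to those of $y$ in $W_{\ell-1}$. All these adjacencies come from different pairs of nodes, so they are independent. This is the layered random graph of Appendix~\ref{app:tech}, and its transversal cycles are the links of the pairs in $W_0$. In proofs we may \emph{pad} $W_0$ with dummy elements that have their own independent edges.

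\subsection{Pre-processing}

\begin{lemma}\label{lem:dist}
W.o.p.\ $G_0[X]$ is connected, and the distance in it between any two discovered centers is affordable.
\end{lemma}
\begin{proof}
Let $\ell_0\ge5$ be minimal with $(d^{1/3}/L^4)^{\ell_0-1}\ge m$, and let $u=\lfloor m/L\rfloor$. Then $\ell_0=o(L)$ and $u\hp\ge d^{1/3}/(24L)$. Given centers $x\neq y$, fix $\ell_0-1$ disjoint $u$-subsets of $X\setminus\{x,y\}$ and pad $\{(x,y)\}$ to size $u$. By Lemma~\ref{lem:count}, w.o.p.\ there is an $x$--$y$ path of length $\ell_0$.

So the distance can be read from the balls of radius $\lceil\ell_0/2\rceil$ around $x$ and $y$. Since $4d^{1/3}\le(d^{1/3}/L^4)^{1+\eta}$, minimality of $\ell_0$ gives $(4d^{1/3})^{\ell_0}\le(4d^{1/3})^5m^{1+\eta}$. Hence these balls have at most $\sqrt m\,\Lambda^{O(1)}$ nodes.
\end{proof}

\begin{lemma}\label{lem:root}
W.o.p.\ the root exists, and it can be found from every center by an affordable connected exploration.
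\end{lemma}
\begin{proof}
Follow a uniform map $f$ from a fixed center. Let $3\sqrt m/4\le j\le\sqrt m$. The first $j$ nodes are distinct with probability at least $1/2$. With probability $\lfloor\sqrt m/4\rfloor/m$, the next step then returns to one of the first $\lfloor\sqrt m/4\rfloor$ nodes and closes a long cycle. These events are disjoint for different $j$, so $f$ has a long cycle with probability at least $1/40$. There are $L^2$ independent maps, so $\rho$ exists w.o.p. Also, the first $j$ nodes of a trajectory are distinct with probability at most $e^{-j(j-1)/(2m)}$. Thus w.o.p.\ every trajectory has at most $L\sqrt m$ distinct nodes.

From the given center, collect $s=\lceil L^2\sqrt m\rceil\le m$ centers by breadth-first search in $G_0[X]$. They are independent of the maps. For each $f=f_i$, start at these centers in turn, and each time follow $f$ until a node is reached at which $f$ has already been evaluated. Stop at the end of the first trajectory after which at least $s$ nodes are evaluated. The evaluated set has at most $s+L\sqrt m$ nodes and is closed under $f$. So it contains every cycle that it meets.

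Condition on a fixed cyclic sequence $Y$ being a long cycle of $f$. The values of $f$ outside $Y$ remain independent and uniform. So the exploration misses $Y$ with probability at most $(1-1/(2\sqrt m))^s\le e^{-L^2/2}$. The expected number of cycles of $f$ is at most $\sum_{j\le m}1/j\le L+1$. Hence w.o.p.\ all long cycles of all $f_i$ are found, and with them $\rho$.
\end{proof}

Every execution begins by moving to a center of its own block and to a center of the preceding block. It finds both roots by Lemma~\ref{lem:root}, and then $\sigma$. From now on these nodes are known and may be probed.

\begin{lemma}\label{lem:rows}
W.o.p.\ the rows and their order are well defined, and each node is near at most $d^3$ nodes. The row and role of a node, and the list of nodes near it, are cheap. The preceding and following rows are affordable.
\end{lemma}
\begin{proof}
The non-centers choose their centers uniformly and independently. So w.o.p.\ every cluster has between $d^{2/3}/2+2$ and $2d^{2/3}$ nodes. As $d^{2/3}/2\ge K^2$, it can be cut into rows. It has at least $d^{2/3}/(4K)>4d^{1/3}+1$ rows, which is enough for all visits to its center.

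A node is near at most $2d^{2/3}(1+6d^{5/3})\le d^3$ nodes. A cluster is found by reading the neighbors of its center and then their neighbors. This gives rows, roles and nearness. Moving to the preceding or following row requires only the parents and children of a center and of its tree neighbors. These are affordable by Lemma~\ref{lem:dist}.
\end{proof}

Put $\delta=\nu\hp$. From $\nu\ge N/(2K)$, from $3d\le(d/L^{18})^{1+\eta}$, and from the choice of $\ell$ we get
\begin{equation}\label{eq:par}
\delta\ge\frac d{24K},\qquad
\Bigl(\frac{\delta}{2L^2}\Bigr)^{\ell-1}\ge N,\qquad
(3d)^\ell\le(3d)^5N^{1+\eta}.
\end{equation}
In particular, the numerical hypotheses of Lemmas~\ref{lem:count} and~\ref{lem:janson} hold with $u=\nu$.

\subsection{Phases 1 to 4}

The tracks and requests of Phase $i$ are determined by the pre-processing and the earlier phases. They are therefore independent of $G_i$.

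\begin{lemma}\label{lem:link}
Suppose that a phase applies \textsc{Link} to a proper family of at most $c\nu$ requests outside a reservoir of capacity $c$. Then w.o.p.\ every request receives a link. The links received have disjoint sets of inner nodes.
\end{lemma}
\begin{proof}
Fix a track and pad the requests to $h=c\nu$ elements. Each layer has $L^2h$ nodes. By Lemma~\ref{lem:count}, w.o.p.\ each request has at least $M/(3h)$ links on this track, and each node of the track lies on at most $3M/(L^2h)$ links of requests.

Fix a graph for which this holds on all tracks. The expected number of choices through any node of a track is at most $9/L^2$. Given its own choice, a request is therefore clean with probability at least $1-9\ell/L^2\ge1/2$. The $L^2$ tracks use independent choices, so the request fails with probability at most $2^{-L^2}$. Disjointness follows from cleanness and the disjointness of the tracks.
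\end{proof}

\begin{lemma}\label{lem:pack}
W.o.p.\ every maximal conflict-free set of candidates leaves fewer than $\nu$ bulk gaps open, and fewer than $\nu$ nodes unused in each $B_j$.
\end{lemma}
\begin{proof}
Before Phase 3 there are $t\nu$ bulk gaps and exactly $t\nu$ unused nodes in each $B_j$. Each selected link lowers all these numbers by one, so they remain equal. Apply Lemma~\ref{lem:janson} to the auxiliary graph of the bulk gaps and the bulk track, which has at most $N$ elements. If the common number were at least $\nu$ at the end, an open gap would have a link through unused nodes. This contradicts maximality.
\end{proof}

\begin{lemma}\label{lem:path}
W.o.p., provided that Phase 3 selects a maximal conflict-free set, the construction yields a Hamiltonian path of the block from $\sigma$ to $\rho$.
\end{lemma}
\begin{proof}
Phases 1 and 2 succeed by Lemma~\ref{lem:link}. By Lemma~\ref{lem:pack}, $|Z|\le\nu+\ell\nu+(\ell-1)\nu=2\ell\nu$. Phase 4 has one request starting at $\sigma$, one for each open bulk gap, and one starting at each node of $Z$. These are at most $(2\ell+1)\nu\le L\nu$ requests, so Phase 4 succeeds as well.

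Every node outside $R_4$ is now either a skeleton node or an inner node of exactly one connection between consecutive skeleton nodes. Every node of $R_4$ lies on exactly one link of Phase 4, or else is included by its absorber.
\end{proof}

\subsection{Local Evaluation}

Call a pair \emph{admissible} in Phase 1 if its two nodes are equal, and in Phases 2 to 4 if they are near. A link on a track of the phase is admissible if its pair of ends is. All requests and bulk gaps are admissible, and admissibility in Phase $i$ is independent of $G_i$.

\begin{lemma}\label{lem:list}
W.o.p., in each phase every node $w$ lies on $\Lambda^{O(1)}$ admissible links, as an end or as an inner node. Listing them is affordable.
\end{lemma}
\begin{proof}
Fix a track. The admissible pairs outside it form a bipartite graph, between sources and targets, of degree at most $d^3$. By K\H{o}nig's edge coloring theorem they split into at most $d^3$ proper families. Pad the families with fewer than $\nu$ elements to size $\nu$. By Lemma~\ref{lem:count} and \eqref{eq:par}, every element of each auxiliary graph lies on at most $3(N\hp)^\ell/\nu\le\Lambda^{O(1)}$ transversal cycles. Summing over families and tracks gives the first claim.

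An admissible link, followed by a step from its target back to its source, is a closed walk with $\ell+1$ steps. For each track and each possible position of $w$, enumerate all ways of making $(\ell+1)/2$ steps forward from $w$, and all ways of making $(\ell+1)/2$ steps backward. A step along an edge has at most $3d$ options. The step between target and source has at most $d^3$. Listing the options for a step is cheap by Lemma~\ref{lem:rows}. By \eqref{eq:par} there are at most
\[ 2d^3(3d)^{(\ell+1)/2}\le\sqrt N\,\Lambda^{O(1)} \]
half-walks. Matching forward and backward half-walks with the same last node yields all the links, without further probes.
\end{proof}

This search never asks whether a pair is a request, or whether a node has been used. That is why the following induction does not multiply the factors $p^{-1/2}$.

\begin{lemma}\label{lem:eval}
Let $F_i(w)$ be the set of links taken in Phase $i$ that contain $w$. With probability at least $1-n^{-4}-n^{-\omega(1)}$, Phase 3 selects a maximal conflict-free set, and $F_i(w)$ is affordable for all $i$ and all $w$ in the block.
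\end{lemma}
\begin{proof}
We use induction on $i\le4$. First, it is affordable to decide whether a given admissible pair is a request or, in Phase 3, a bulk gap.
\begin{itemize}
\item In Phase 1 this depends only on the role of the node.
\item In Phase 2, one end of every request is a node $w'\in R_1$ on the relevant cycle $C_v$, or a shadow of such a node. From $F_1(w')$ we obtain $C_v$ and hence all its requests.
\item In Phase 3 we need only roles and the order of the rows.
\item In Phase 4 we need, in addition, $F_1,F_2,F_3$ for the nodes in the row of the source.
\end{itemize}

Let $i\in\{1,2,4\}$. To find all choices of \textsc{Link} that contain $w$, list the admissible links through $w$ and keep those whose ends form a request. For each such request, list its links in lexicographic order and read its choices from the shared string. To decide which of its $L^2$ choices are clean, repeat this computation for their inner nodes. Altogether $F_i(w)$ takes $\Lambda^{O(1)}$ affordable computations.

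Let $i=3$. Whether an admissible link is a candidate is decided by one gap test and by $F_1,F_2$ at its inner nodes. By Lemma~\ref{lem:list}, the conflict graph has degree $\Lambda^{O(1)}$, and the neighbors of a candidate are affordable. This graph has $n^{O(1)}$ vertices. A candidate can be named by its source and its rank among the admissible links of that source. Apply Lemma~\ref{lem:mis} to each of the $\Lambda^{O(1)}$ candidates containing $w$. Again this takes $\Lambda^{O(1)}$ affordable computations.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

There are at most $n$ blocks. So with probability at least $1-n^{-2}$, the conclusions of all the preceding lemmas hold in every block. The root of each block is adjacent to the entry of the next, and hence the paths of Lemma~\ref{lem:path} form a Hamiltonian cycle.

Node $w$ computes $F_1(w),\dots,F_4(w)$. Links of Phases 3 and 4 are traversed from source to target. A node belongs to at most two absorbers. For each of them, $w$ finds the node $v$, reconstructs the absorber from $F_1$ and $F_2$, and learns from $F_4(v)$ which of the two paths is used. An entry already knows the preceding root, and a root finds the next entry among its own neighbors. So $w$ obtains its predecessor and successor. Every search above starts at a discovered node, so the algorithm is connected.

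For an absolute constant $c\ge1$, the number of probes is at most
\[ p^{-1/2}\Lambda^c\le p^{-1/2-c\eta}L^{3ac}. \]
An execution that would exceed this number is stopped. Choose $a$ so large that $c\eta\le\varepsilon$, and put $C=3ac+1$. Then $p\ge(\log n)^C/n$ implies $np\ge3d$. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:rounds}}

It suffices to prove the bounds for each fixed value of the random string. So let the algorithm be deterministic.

\subsection{The Number of Probes}

Let $H$ consist of the edges of $G$ whose ends name each other. The \emph{test} of $x$ runs the algorithm at $x$ and at the two nodes named by $x$, and probes the two pairs. It finds the neighborhood $N_H(x)$ with at most $3q+2$ probes. Call $x$ \emph{faulty} if $\deg_H(x)\ne2$. If there is a faulty node, the algorithm has failed.

Take $\Gamma=G(n,2p)$, give each of its edges a bit, and let $G$ consist of the edges with bit $1$. For a node $v$, let $G'$ be obtained by giving the edges at $v$ a second, independent fair bit and using these instead. Define $H'$ from $G'$ as $H$ is defined from $G$. We compare two distributions of the bits.
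\begin{itemize}
\item Under $\Pr$, all bits are independent and fair. Then $G$ and $G'$ are both distributed as $G(n,p)$.
\item Under $\Pr_v$, the nodes other than $v$ are colored red or blue, uniformly and independently. An edge not at $v$ has bit $1$ exactly if its ends have the same color. The bits at $v$ remain independent and fair.
\end{itemize}
Under $\Pr_v$, the node $v$ separates red from blue in both $G$ and $G'$.

To answer a probe $(y,z)$, inspect the pairs $\{y,z\},\{y,z+1\},\dots$ until an edge of the probed graph is found. For each pair, reveal whether it is in $\Gamma$ and, if so, its bit or bits. The \emph{record} of a run is everything revealed. Its \emph{rank} is the number of revealed edges of $\Gamma$ minus the size of a spanning forest of them. Put
\[ Q=\lfloor p^{-1/2}/20\rfloor,\qquad \kappa=\lceil4L/\log L\rceil. \]
A run is \emph{tame} if it reveals at most $Q$ edges and has rank at most $\kappa$.

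\begin{lemma}\label{lem:record}
Consider a procedure that makes at most $Q/4$ probes to $G$ and $G'$.
\begin{enumerate}
\item[(i)] Every record $R$ of rank $j$, of the whole run or of an initial part, satisfies $\Pr_v[R]\le2^j\Pr[R]$. Equality holds for $j=0$.
\item[(ii)] Under $\Pr$, the rank is $0$ with probability at least $0.98$.
\item[(iii)] Under $\Pr_v$, the run is tame with probability at least $1-n^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The graph $\Gamma$ has the same law in both cases. Under $\Pr_v$, the bits on any forest, together with the bits at $v$, are independent and fair. This proves (i).

Now work under $\Pr$. Each newly revealed edge ends the current probe with probability $1/2$. By the Chernoff bound, more than $Q$ edges are revealed with probability at most $e^{-Q/16}$. This is $n^{-\omega(1)}$, because $p\le(\log n)^{-3}$.

Stop the run as soon as it ceases to be tame. The rank can grow only when a new pair is inspected whose two nodes already lie on revealed edges. There are at most $2Q^2$ such inspections, and each finds an edge with probability $2p$. So the stopped run has rank at least $j$ with probability at most $(4Q^2p)^j/j!\le100^{-j}/j!$. Taking $j=1$ gives (ii).

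The stopped record has rank at most $\kappa+1$. By (i), the run fails to be tame under $\Pr_v$ with probability at most $2^{\kappa+1}(e^{-Q/16}+1/\kappa!)$. Since $2^\kappa=n^{o(1)}$ and $\kappa!=n^{4-o(1)}$, this proves (iii).
\end{proof}

Under $\Pr$, a given $H$-edge at $v$ is missing from $G'$ with probability $1/2$. Hence
\begin{equation}\label{eq:diff}
\Pr[\text{success on $G$ and }N_H(v)\ne N_{H'}(v)]\ge\tfrac12\Pr[\text{success on $G$}].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We may assume that the success probability is at least $0.99$. Fix $v$ and run its test in both $G$ and $G'$. This takes at most $6q+4\le Q/4$ probes. By \eqref{eq:diff} and Lemma~\ref{lem:record}(ii), with probability at least $0.47$ the revealed edges form a forest and $N_H(v)\ne N_{H'}(v)$. By Lemma~\ref{lem:record}(i), the same is true under $\Pr_v$.

Condition on such a record under $\Pr_v$. The revealed neighbors of $v$ lie in different components of the forest minus $v$. Swapping the colors in one component preserves the record, so the colors of these neighbors are independent and uniform. Consequently, with $\Pr_v$-probability at least $0.47/2>1/5$, the numbers of red nodes in $N_H(v)$ and in $N_{H'}(v)$ have different parities.

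Since $v$ separates red from blue, the number of red nodes in $N_H(v)$ has the parity of $\sum_{x\text{ red}}\deg_H(x)$. The same holds for $H'$. So in the event above, some node $x$ has degrees of different parity in $H$ and $H'$, and it is faulty in one of the two graphs. Its tests in $G$ and $G'$ agree until an edge of $\Gamma$ at $v$ is revealed. Their results differ, so both reveal such an edge.

Let $E_{x,v}$ be the event that $x$ is faulty in $G$, and that its test in $G$ is tame and reveals an edge at $v$. The symmetry between $G$ and $G'$ and Lemma~\ref{lem:record}(iii) give
\[ \sum_x{\Pr}_v[E_{x,v}]\ge\frac1{10}-\frac1n\ge\frac1{11}. \]
The event $E_{x,v}$ is a union of records of rank at most $\kappa$. By Lemma~\ref{lem:record}(i), $\sum_x\Pr[E_{x,v}]\ge2^{-\kappa}/11$. Now sum over $v$. The edges revealed by a tame test touch at most $2Q$ nodes, so
\[ \frac{n2^{-\kappa}}{11}\le2Q\cdot\mathbb E[\text{number of faulty nodes}]\le2Qn\Pr[\text{failure}]. \]
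Thus the failure probability is at least $\sqrt p\,n^{-o(1)}\ge n^{-1/2-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Work under $\Pr$. A probe reveals at most two new edges in expectation. So there is a node $v$ for which the set $A$ of nodes whose test in $G$ reveals an edge at $v$ has expected size at most $4(3q+2)$.

By \eqref{eq:diff} and Markov's inequality, with probability at least $0.45-0.1-0.1$ both $H$ and $H'$ are $2$-factors, they differ at $v$, and $|A|\le40(3q+2)$. All degrees in $H\triangle H'$ are then even. So its component at $v$ contains a cycle, and this component lies in $A$. Exploring it by running both tests at each of its nodes reveals a cycle of $\Gamma$ within $80(3q+2)^2$ probes. By Lemma~\ref{lem:record}(ii), this number exceeds $Q/4$.
\end{proof}

\subsection{The Number of Rounds}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let the algorithm take $\tau\ge0$ rounds and succeed with probability $s$. The bound on $\tau$ gives $(np)^{2\tau+6}\le n$, so $p=o(1)$. Fix a node $v$. This time, obtain $G'$ from $G$ by resampling all pairs at $v$. Given the other pairs, $G$ and $G'$ are independent and identically distributed. By Jensen's inequality, both runs succeed with probability at least $s^2$. They succeed with the same $2$-factor with probability at most $p$.

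If they produce different $2$-factors, the symmetric difference contains a cycle. An output depends only on the adjacency lists of the nodes within distance $\tau$. So this cycle lies within distance $\tau+1$ of $v$ in $G\cup G'$. A breadth-first tree and one further edge then give a path from $v$, with $j\le2\tau+2$ edges, whose last node is adjacent to an earlier node other than its predecessor. At most two of these $j+1$ edges are at $v$, and each of those is present with probability at most $2p$. Hence
\[ s^2\le p+\sum_{j\le2\tau+2}4j\,n^jp^{j+1}\le p+\frac{16(\tau+1)}{(np)^3}=o(1).\qedhere \]
\end{proof}

\section{Conclusion}

In a random graph of sufficiently large polylogarithmic degree or more, the nodes can agree on a Hamiltonian cycle after about $p^{-1/2}$ probes each. For error probability $1/n$, the exponent cannot be improved.

Three questions remain. First, our reservoirs need degree $(\log n)^C$, and we do not know the probe complexity at $p_{crit}$ itself. Second, for constant error probability we only know that the exponent lies between $1/4$ and $1/2$. Third, \Aloc{} bounds what each node reads, and it does not bound congestion or keep memory logarithmic. It does not decide whether $O(\log n)$ rounds with messages of size $O(\log n)$ suffice close to $p_{crit}$.

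\appendix

\section{Technical Lemmas}\label{app:tech}

Let $5\le\ell\le L$, and let $W_0,\dots,W_{\ell-1}$ be disjoint sets with sizes between $u$ and $n$. Each pair in $W_j\times W_{j+1}$, with indices modulo $\ell$, is an edge independently with probability $\hp$. A \emph{transversal cycle} passes through one element of each set, in cyclic order. Put $M=\hp^{\,\ell}\prod_j|W_j|$ and $\delta=u\hp$, and assume $\delta\ge L^7$.

\begin{lemma}\label{lem:count}
If $(\delta/(2L^2))^{\ell-1}\ge u$, then w.o.p., for every $j$, every $x\in W_j$ lies on at least $M/(3|W_j|)$ and at most $3M/|W_j|$ transversal cycles.
\end{lemma}
\begin{proof}
By symmetry let $j=0$. For $y\in W_i$, let $\omega_i(y)$ count the paths from $x$ to $y$ that have one element in each of $W_0,\dots,W_i$. Put $S_i=\sum_y\omega_i(y)$ and $\beta_i=\max_y\omega_i(y)/S_i$. Thus $S_0=\beta_0=1$.

By the Chernoff bound, w.o.p.\ every element of $W_{i-1}$ has $(1\pm L^{-2})\hp|W_i|$ neighbors in $W_i$. Hence
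\[ S_i=(1\pm L^{-2})\,\hp|W_i|\,S_{i-1},\qquad\text{and so}\qquad \hp S_{\ell-1}=(1+o(1))\,M/|W_0|. \]
Expose the edges layer by layer. Given $\omega_{i-1}$, the number $\omega_i(y)$ is a sum of independent variables in $[0,\beta_{i-1}S_{i-1}]$, with mean $\hp S_{i-1}$. By Lemma~\ref{lem:bern}, w.o.p.
\begin{equation}\label{eq:dev}
|\omega_i(y)-\hp S_{i-1}|\le(\hp/4+L^2\beta_{i-1})\,S_{i-1}.
\end{equation}
It follows that $\beta_i\le2/u+(2L^2/\delta)\beta_{i-1}$. Therefore $\beta_{\ell-1}\le4/u+(2L^2/\delta)^{\ell-1}\le5/u$, and $L^2\beta_{\ell-1}\le\hp/4$.

Finally, expose the edges between $W_{\ell-1}$ and $x$. The estimate \eqref{eq:dev} applies to this step as well. It shows that $x$ lies on $(1\pm\frac12)\hp S_{\ell-1}$ transversal cycles.
\end{proof}

\begin{lemma}\label{lem:janson}
Suppose that $\sum_j|W_j|\le N$, $u\delta\ge L^3N$ and $\delta^\ell\ge L^2N$. Then w.o.p.\ every choice of $u$-element subsets $U_j\subseteq W_j$ contains a transversal cycle.
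\end{lemma}
\begin{proof}
Fix the subsets. The expected number of transversal cycles in them is $\mu=\delta^\ell$. Two distinct cycles that share exactly $e\ge1$ edges share at least $e+1$ elements. In the notation of Lemma~\ref{lem:jan},
\[ \frac{\overline\Delta}{\mu^2}\le\delta^{-\ell}+\frac1u\sum_{e=1}^{\ell-1}\binom\ell e\delta^{-e}\le\delta^{-\ell}+\frac{2\ell}{u\delta}\le\frac3{L^2N}. \]
So there is no such cycle with probability at most $\exp(-L^2N/6)$. There are at most $2^N$ choices of the subsets.
\end{proof}

\section{Well Known Results}

\begin{lemma}[Chernoff and Bernstein bounds]\label{lem:bern}
Let $Y$ be a sum of independent variables in $[0,b]$, with mean $\mu$, and let $\lambda>0$. Then
\[ \Pr[Y\le\mu-\lambda]\le\exp\Bigl(-\frac{\lambda^2}{2b\mu}\Bigr),\qquad
\Pr[Y\ge\mu+\lambda]\le\exp\Bigl(-\frac{\lambda^2}{2b(\mu+\lambda/3)}\Bigr). \]
In particular, $|Y-\mu|\le\mu/4+L^2b$ with probability at least $1-2e^{-L^2/9}$.
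\end{lemma}

\begin{lemma}[Janson's inequality, see \cite{JLR}]\label{lem:jan}
Let edges be present independently, and let $Y$ count the members of a family of edge sets that are entirely present. Put $\mu=\mathbb E Y$. Let $\overline\Delta$ be the sum of $\Pr[A\cup B\text{ is present}]$ over all ordered pairs of intersecting members $A,B$, including $A=B$. Then $\Pr[Y=0]\le\exp(-\mu^2/(2\overline\Delta))$.
\end{lemma}

\begin{lemma}[Ghaffari {\cite[Theorem 1.1]{Gha}}]\label{lem:mis}
Consider a graph with $n^{O(1)}$ vertices and degree at most $\Delta$. There is an algorithm with shared randomness that decides for a given vertex whether it belongs to a set $I$, by exploring the graph outward from that vertex. With probability at least $1-n^{-4}$, the set $I$ is a maximal independent set and every decision reads at most $(\Delta\log n)^{O(1)}$ adjacency lists.
\end{lemma}

\end{document}
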